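# The Spectral Norm and Distribution Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boolean functions of polynomial spectral norm can be learned in polynomial time, with membership queries, under the uniform distribution. In 1991 Bellare asked how far this theorem of Kushilevitz and Mansour can be moved towards distribution free learning.

We show that its distribution free version is false, assuming that learning parity with noise is hard at every constant noise rate. This holds for weak learning, for arbitrary hypotheses, and for spectral norm n^ε. Assuming only one-way functions, we show that membership queries do not help to learn the class.

The main tool is unconditional. It is a random boolean function which checks an arbitrary computation with error 2^{−k}, and whose spectral norm is only 2^{O(k^{0.64})}. We also show that the class can be learned under every mutually independent distribution.

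**Keywords:** spectral norm, distribution free learning, membership queries, noisy parity.

## 1 Introduction

A small spectral norm makes a function easy to learn, provided that errors are counted under the uniform distribution. Does the ease come from the function or from the distribution? We will see that the function alone is not enough.

THE QUESTION. Let L(f) be the sum of the absolute values of the Fourier coefficients of f. Kushilevitz and Mansour [KM] learn a boolean f under the uniform distribution, with membership queries, in time polynomial in n and L(f). Bellare [Be, §7] asked whether one could come closer to distribution free learning. He took a first step by handling a mutually independent distribution q, in time polynomial in a different norm L_q(f) adapted to q.

WHAT'S KNOWN. Bellare's approach has been extended to all product distributions [KST] and to Bayesian networks [HK]. In each case the norm changes with the distribution.

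There was reason to hope that the ordinary norm would suffice for every distribution. Decision trees can be learned distribution free with membership queries [Bs]. So can sparse Fourier series and linear combinations of few subcube indicators [BBBKV]. These are the standard examples of functions of small norm.

On the negative side, Angluin and Kharitonov [AK] showed that queries do not help for classes, such as CNF formulas, which can check a digital signature. Feldman [Fe] showed that they do not help in distribution free agnostic learning. Neither result applies to a target which is exactly a boolean function of small norm, and I know of no earlier superpolynomial lower bound for that problem.

THE OBSTACLE. To follow [AK], the target must vanish on almost every query which does not carry a valid signature. A random check with constant error has constant norm. Repeating it k times gives error 2^{−Θ(k)} at norm 2^{Θ(k)}. This is useless here: the learner has time polynomial in the norm, so it can wait for the check to fail.

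We need the error to fall faster than every power of the norm, while the function remains boolean on all inputs. Most of the work goes into this.

THIS REPORT. After the definitions, §3 constructs the check, §4 uses it to remove membership queries, and §5 proves the lower bounds. In §6 we return to mutually independent distributions.

WHAT'S NEW. Let α = log₃2 = 0.6309…, so that 1/α = 1.5849….

- **The [KM] theorem cannot be made distribution free** (Theorem 5.1).

  If learning parity with noise (LPN) is hard at every constant noise rate, then boolean functions of norm n^ε are not weakly learnable in polynomial time with membership queries. If LPN is hard at some inverse polynomial noise rate, then even time poly(n)·2^{(log L(f))^{1.58}} is not enough.

- **Error reduction at subpolynomial cost in norm** (Theorem 3.1).

  The identity X = xxᵀ over F₂ has a random boolean test with one-sided error 2^{−k} and norm 2^{O(k^α log²k)}, in any dimension.

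- **Membership queries do not help** (Corollary 4.3).

  If one-way functions exist, a distribution free [KM] algorithm would learn the same class, and hence decision trees, from random examples alone.

As a complement, Theorem 6.1 learns functions of small ordinary norm under every mutually independent distribution.

APOLOGIA. The lower bounds are conditional. Some assumption is needed: a boolean function of norm B is a threshold of O(nB²) parities [BS], so the class is learnable if P = NP. The bounds are superpolynomial, not exponential. They also leave open the subclass of parity decision trees.

Borrowed tools are credited where they are used.

## 2 Basics

NOTATION AND CONVENTIONS. We identify {0,1}ⁿ with F₂ⁿ, and log is to base 2. Boolean functions take the values 0 and 1. Passing to the ±1 convention changes the norm by at most a factor 2 and an additive 1, which affects none of our results.

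NORM AND LENGTH. Write f = Σ_z f̂(z)χ_z with χ_z(x) = (−1)^{z·x}. Then L(f) = Σ_z |f̂(z)|.

For integer valued f, the *length* W(f) is the least number of terms in an expression f = Σ_i ±1_{V_i}, where the V_i are affine subspaces and repetitions are allowed.

**Lemma 2.1** *Both L and W are subadditive and submultiplicative, and L(f) ≤ W(f).*

**Proof:** For L the first assertion is [Be, Lemma 5.2]. For W it holds because an intersection of affine subspaces is affine or empty. The indicator of an affine subspace is an average of signed parities, so its norm is at most 1. ∎

Let C_B be the class of boolean functions with L(f) ≤ B(n). Let S_B ⊆ C_B be the class of those with W(f) ≤ B(n). Our lower bounds hold already for S_B. Green and Sanders [GS] bound the length of a boolean function in terms of its norm; thus even a polynomial form of their theorem would not yield a distribution free learner.

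THE MODEL. A learner receives examples (x, f(x)), with x drawn from an unknown distribution D, and may query f anywhere. It outputs a possibly randomized hypothesis h, which has no access to f.

**Definition 2.2** An *(R,ρ)-learner* for a class is a learner with the following two properties.

1. Both it and its hypothesis halt within R steps, whatever the oracles answer.
2. For every f in the class and every D we have Pr[h(x) = f(x)] ≥ 1/2 + ρ. The probability is over the examples, all coin tosses, and a fresh x drawn from D.

A class is *weakly learnable in time R(n)* if some algorithm is an (R(n), 1/R(n))-learner for it for all large n.

A lower bound in this model applies to PAC learning with membership queries. It therefore also applies to exact learning with membership and equivalence queries [An].

NOISY PARITY. An LPN sample of dimension λ and noise rate η is a pair (a, a·s + e). Here a ∈ F₂^λ is uniform, the bit e is 1 with probability η, and the uniform secret s is common to all samples.

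LPN is *hard* at rate η = η(λ) if, for every polynomial S and all large λ, no circuit of size S(λ) distinguishes a sequence of samples from uniform bits with advantage 1/S(λ). It is *quasi-polynomially hard* if this holds for every S(λ) = 2^{(log λ)^c}. Hardness of LPN implies the existence of one-way functions [BFKL]. All cryptographic adversaries in this paper are circuits.

SIGNATURES. We use the following standard result.

**Theorem 2.3** [Ro], [Go, §6.4] *If one-way functions exist, there is a stateless signature scheme with security parameter λ, for messages of length d = poly(λ), with these properties:*

1. *Key generation, signing and deterministic verification take time poly(λ).*
2. *Honest signatures always verify.*
3. *A polynomial size circuit, given the public key and a signing oracle, has negligible probability of producing a valid signature on a message it did not submit.*

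The reductions from forging to inverting, and from inverting to LPN, lose only polynomial factors. So quasi-polynomial or subexponential hardness of LPN gives signatures with security of the same kind.

## 3 Upper Bounds: A Test of Small Norm

The inputs in this section are pairs (x,X), where x ∈ F₂^m and X is an m×m matrix over F₂. The *defect* of a pair is Y = X + xxᵀ. We want to test whether Y = 0.

WHAT'S KNOWN. Multiplying Y by random vectors is a familiar step in probabilistically checkable proofs [ALMSS]. Göös, Harms and Riazanov [GHR] studied the closely related property of having rank one. They showed that it has constant error tests of constant norm, although its exact norm is exponential. Our concern is how the norm depends on the error.

THE RESULT.

**Theorem 3.1** *There is a function τ(k) = 2^{O(k^α log²k)} such that for all m ≥ 1 and k ≥ 4 there is a random function T(x,X) with these properties:*

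1. *T is always boolean, and L(T) ≤ W(T) ≤ τ(k).*
2. *If X = xxᵀ then T(x,X) = 1 always.*
3. *For each pair with X ≠ xxᵀ we have Pr[T(x,X) = 1] ≤ 2^{−k}.*

A defect of large rank is caught by a few random vectors. For a defect of small rank we will find witnesses which are cheap to recognize and of which only a few occur at once. We then show that "no witness occurs" is cheap to express under this promise.

### 3.1 Few Witnesses

Call a position of a matrix over F₂ a *corner* if it holds a 1, all entries above it in its column are 0, and all entries to its left in its row are 0. Each row and each column contains at most one corner.

**Lemma 3.2** *A nonzero matrix Z has at least one corner, and at most rank(Z) corners.*

**Proof:** The topmost 1 of the leftmost nonzero column is a corner. The columns which contain corners have their topmost ones in distinct rows, so they are linearly independent. ∎

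Being a corner imposes many quadratic conditions on (x,X). They all become affine once two bits are known.

**Lemma 3.3** *Fix a K×m matrix P and an m×J matrix Q, and let Z = PYQ. Let y_j(x,X) be 1 if column j of Z contains a corner, and 0 otherwise. Then W(y_j) ≤ 4K.*

**Proof:** Put a = Px and b = Qᵀx. Then Z_{ij} = (PXQ)_{ij} + a_i b_j.

Fix a position (i,j), and fix the values of the two linear forms a_i and b_j. Every entry of row i and of column j is now an affine function of (x,X). Whether (i,j) is a corner is a matter of prescribing some of these entries. So the pairs for which (i,j) is a corner form a disjoint union of at most four affine subspaces.

For fixed j these events are disjoint as i varies, and y_j is the sum of their indicators. ∎

### 3.2 Excluding a Few Witnesses

The product Π_j(1 − y_j) is too expensive. We first treat the promise that at most one y_j is 1. We use the function of Nisan and Szegedy [NS], which Nisan and Wigderson [NW] applied to separate log rank from communication complexity.

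**Lemma 3.4** *Let y₁,…,y_g be boolean functions of length at most M, where g, M ≥ 1. There is a boolean function of length at most (6M)^{2g^α} which is 1 where all the y_j are 0, and is 0 where exactly one of them is 1.*

**Proof:** The polynomial

E(p,q,r) = p + q + r − pq − pr − qr

is 0 on 000 and 111, and is 1 on the other six boolean inputs.

Let h = ⌈log₃g⌉. Feed the y_j, padded with zero functions, into a complete ternary tree of E gates of depth h. The output F is boolean everywhere. It is 0 if all inputs are 0. If exactly one input is 1, then each gate on its path to the root sees exactly one 1, so F = 1.

If the inputs of a gate have length at most N, where N ≥ 1, then its output has length at most 3N + 3N² ≤ (6N)²/6. By induction W(F) ≤ (6M)^{2^h}/6. Since 2^h ≤ 2g^α, the function 1 − F is as required. ∎

To allow several witnesses, we isolate one of them with a selective family [KG], [CMS].

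**Lemma 3.5** *Let y₁,…,y_J be boolean functions of length at most M, where M ≥ 1, and let w ≥ 1. There is a boolean function Φ which is 1 where all the y_j are 0, is 0 where between 1 and w of them are 1, and satisfies*

W(Φ) ≤ 2^{O(w^{1−α} J^α log(2J) log(2M))}.

**Proof:** Let u ≤ w be a power of two, allowing u = 1. Choose N_u = ⌈12u ln(J+1)⌉ + 6 independent random sets G ⊆ {1,…,J}, each including every element independently with probability p = 1/(2u).

If u ≤ |S| < 2u, then

Pr[|G ∩ S| = 1] = |S| p (1−p)^{|S|−1} ≥ 1/(2e) > 1/6.

There are at most (J+1)^{2u} such sets S. So the probability that one of them meets no chosen set in exactly one element is at most (J+1)^{2u} e^{−N_u/6} ≤ 1/e.

By concavity, the expectation of Σ_G |G|^α is at most N_u (J/2u)^α. The sum exceeds twice this bound with probability at most 1/2. Since 1/e + 1/2 < 1, we can fix a choice for which neither failure occurs.

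Let 𝒢 consist of the nonempty sets so chosen, for all u. Every S with 1 ≤ |S| ≤ w meets some member of 𝒢 in exactly one element. Summing a geometric series over u gives

Σ_{G∈𝒢} |G|^α = O(w^{1−α} J^α log(2J)).

For each G ∈ 𝒢 apply Lemma 3.4 to the functions y_j with j ∈ G. Let Φ be the product of the results. It is boolean, it takes the required values, and Lemma 2.1 bounds its length. ∎

### 3.3 Proof of Theorem 3.1

Let ℓ = ⌈√k⌉ and K = k + 1. We build one test for each range of ranks.

LARGE RANK. Choose a uniform m×ℓ matrix Q₀, and let T₀ be the indicator of YQ₀ = 0. Once the ℓ bits xᵀQ₀ are fixed, YQ₀ = XQ₀ + x(xᵀQ₀) is affine in (x,X). Hence W(T₀) ≤ 2^ℓ. If rank(Y) ≥ ℓ, then

Pr[T₀ = 1] = 2^{−ℓ·rank(Y)} ≤ 2^{−k}.

SMALL RANK. For each r = 1, 2, 4, … below ℓ, put J = ⌈K/r⌉ ≤ 2K/r. Choose independent uniform matrices P and Q, of sizes K×m and m×J. Let y₁,…,y_J be the functions of Lemma 3.3. Let T_r be the function Φ of Lemma 3.5, with w = 2r and M = 4K. Then

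W(T_r) ≤ 2^{O(r^{1−α}(k/r)^α log²k)} = 2^{O(r^{1−2α} k^α log²k)}.  (1)

If Y = 0 there are no corners, so T_r = 1.

Suppose instead that r ≤ rank(Y) < 2r. Then Pr[YQ = 0] ≤ 2^{−rJ} ≤ 2^{−K}. Given that YQ ≠ 0, we have Pr[PYQ = 0] ≤ 2^{−K}. So Z = PYQ is nonzero except with probability at most 2^{−k}. When Z is nonzero, Lemma 3.2 shows that between 1 and 2r of the y_j are 1, and so T_r = 0.

THE PRODUCT. Let T = T₀·Π_r T_r. It is boolean, and it equals 1 when Y = 0. Every nonzero rank lies in the range of some factor, which proves the third property.

Since α > 1/2, the sum of r^{1−2α} over all powers of two converges. By Equation (1) and Lemma 2.1, W(T) ≤ 2^{ℓ + O(k^α log²k)}, which has the required form. ∎

## 4 Removing the Membership Queries

CHECKING A COMPUTATION. Let Γ be a circuit made of NAND gates and constants. Suppose it has m wires, counting its inputs. For an input v, let x(v) ∈ F₂^m list the values of all the wires. Put

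Enc(v) = (x(v), x(v)x(v)ᵀ) and Σ_Γ = {Enc(v) : Γ(v) = 1}.

**Lemma 4.1** *For k ≥ 4 there is a random boolean function T_Γ of length at most τ(k) which always equals 1 on Σ_Γ. At each point outside Σ_Γ it equals 1 with probability at most 2^{−k}.*

**Proof:** Let V be the set of pairs (x,X) satisfying the following affine conditions: the constant wires have their proper values, the output wire is 1, and x_g = 1 + X_{ij} for each gate g with input wires i and j.

A pair belongs to Σ_Γ exactly when it belongs to V and has defect zero. Take T_Γ = T·1_V, with T from Theorem 3.1. ∎

Note that the length does not depend on the size of the circuit.

THE SIMULATION. We can now use the signature argument of [AK]. Fix a signature scheme for messages of d bits. With the public key built in, verification is a circuit Γ whose input is a message u and a signature σ. We pad it so that its number m ≥ λ of wires does not depend on the key.

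**Theorem 4.2** *Let n ≥ m + m² and k ≥ 4. Suppose there is an (R,ρ)-learner for the boolean functions on n bits of length at most τ(k)M. Then the boolean functions on d bits of length at most M have an (R′,ρ′)-learner which makes no membership queries, where*

R′ = poly(R,n) and ρ′ = ρ − R·2^{−k} − φ.

*Here φ is the largest forging probability of circuits of a certain size poly(R,n). The same holds with norm in place of length.*

**Proof:** View an n bit string as a pair (x,X) followed by padding bits. Membership in Σ_Γ will ignore the padding.

Let c be the target on d bits and D the distribution. The new learner proceeds as follows.

1. Generate a pair of keys. Draw examples (u_i, c(u_i)) for i = 1,…,R, and compute a signature σ_i on each u_i.
2. Run the given learner. Its i-th example is Enc(u_i,σ_i), with uniform padding and label c(u_i).
3. If a query lies in Σ_Γ and its message is some u_i, answer c(u_i). Answer 0 to every other query.
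4. Let h be the resulting hypothesis. To predict c(u), compute a signature σ on u, and evaluate h on Enc(u,σ) with uniform padding.

For the analysis, draw T_Γ with fresh randomness and define

f(x,X) = T_Γ(x,X)·c(u),

where u is read from the message wires of x. By Lemma 2.1, f always belongs to the class of the given learner.

Fix the keys and T_Γ. The examples in step 2 are then independent, identically distributed, and correctly labeled by f. The test point in step 4 has the same distribution, and f takes the value c(u) on it. So if the queries were answered by f, the prediction would be correct with probability at least 1/2 + ρ.

Couple that run with the simulated one. They coincide unless some answer given in step 3 differs from f. This can happen in two ways.

- A query lies outside Σ_Γ, and T_Γ equals 1 on it. The simulated run never uses the randomness of T_Γ. By Lemma 4.1 and a union bound, this has probability at most R·2^{−k}.
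- A query lies in Σ_Γ, and its message is not among the u_i. Then it contains a forged signature. A forger can carry out steps 2 and 3 using the public key and a signing oracle, with the most favorable labeled examples built into its circuit. So this has probability at most φ.

Subtracting these two probabilities proves the theorem. ∎

**Corollary 4.3** *Assume one-way functions exist. If C_n is weakly learnable in polynomial time with membership queries, then for every polynomial B the class C_B is PAC learnable in polynomial time from random examples alone.*

**Proof:** Let the given learner take time R = n^C. For a target on d bits, take λ = d, n = max(m + m², ⌈B(d)²⌉) and k = ⌈2 log R⌉ + 2.

Then τ(k) = n^{o(1)}, so τ(k)B(d) ≤ n for large d. Also φ is negligible. Theorem 4.2 gives advantage at least 1/(2R), and boosting [Sc] completes the proof. ∎

In particular, polynomial size decision trees and logarithmic juntas would be learnable from examples alone. These problems are hard under the assumptions of [ABW], and under subexponential hardness of learning with errors [Var].

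## 5 Lower Bounds: No Distribution Free Learner

THE RESULT. We now obtain the lower bounds from LPN alone.

**Theorem 5.1** *The following hold for learners with membership queries.*

1. *Suppose LPN is hard at every constant rate 0 < η < 1/2. Let ε > 0 and B(n) = n^ε. Then S_B, and hence C_B, is not weakly learnable in polynomial time.*
2. *Suppose LPN is hard at rate λ^{−γ} for some 0 < γ < 1. Then the same conclusion holds with B(n) = 2^{(log n)^β}, for every β > α.*
3. *Suppose LPN is quasi-polynomially hard at rate λ^{−γ} for some 0 < γ < 1. Let ε > 0, B(n) = n^ε and 1 ≤ κ < log₂3. Then S_B is not weakly learnable in time 2^{(log n)^κ}.*

Taking β = 1/κ in part 2 excludes the running time poly(n)·2^{(log B)^κ} for every 1 ≤ κ < log₂3.

A HARD CONCEPT. Following Kearns and Valiant [KV], we use a decryption function. The encryption scheme is the standard one based on LPN [GRS], with a repetition code.

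Let t be odd. To encrypt a bit b, take t samples and add b to the last bit of each. This gives

u = ((a₁,z₁),…,(a_t,z_t)), where z_i = a_i·s + e_i + b.

Let c_s(u) be the majority of the t bits z_i + a_i·s. This is a boolean function of t linear forms, so W(c_s) ≤ 2^t. Also

Pr[c_s(u) ≠ b] ≤ 2^t η^{t/2} = (4η)^{t/2}.  (2)

PROOF OF THEOREM 5.1. Fix a signature scheme for messages of d = 2λ² bits. In part 1 we derive it from LPN at rate 1/10, and in the other parts from the stated assumption.

Let n = m + m², so that λ ≤ n ≤ λ^a for a constant a and all large λ. We will have t ≤ λ, so a ciphertext padded with zeros is a message.

Suppose S_B is weakly learnable in time R = R(n). In parts 1 and 2 we may take R = n^C with C ≥ 1. Put k = ⌈2 log R⌉ + 2. We claim that t, and in part 1 also η, can be chosen so that for large λ

τ(k)·2^t ≤ B(n) and (4η)^{t/2} ≤ R^{−3}.  (3)

*Part 1.* Take an odd t between (ε/4) log n and (ε/2) log n. Since k = O(log n), we have τ(k) = n^{o(1)}, which gives the first inequality. For the second, choose a constant η with (4η)^{ε/8} ≤ 2^{−3C}.

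*Part 2.* Take an odd constant t > 6aC/γ, which gives the second inequality. For the first, note that log τ(k) = O((log n)^α (log log n)²) = o((log n)^β).

*Part 3.* Take t as in part 1. Now k = O((log n)^κ) and ακ < 1, so again τ(k) = n^{o(1)}. Also (4η)^{t/2} = 2^{−Ω(log²n)}, which is at most R^{−3} because κ < 2.

This proves the claim. In each case R·2^{−k} ≤ 1/(4R), and the security of the signature scheme gives φ ≤ 1/(4R) for large λ. By Theorem 4.2 and Equation (3), there is a learner without queries which predicts every c_s with advantage at least 1/(2R), in time poly(R,n).

We turn this learner into a distinguisher. Given (R+1)t samples, encrypt independent uniform bits b₀,…,b_R as u₀,…,u_R. Give the learner the examples (u_i,b_i) for i ≥ 1. Accept if its prediction on u₀ equals b₀.

If the samples are uniform, then b₀ is independent of everything the learner and its hypothesis see. The acceptance probability is 1/2.

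If they are LPN samples, then for each s the u_i are independent and identically distributed. By Equations (2) and (3), we have b_i = c_s(u_i) for all i, except with probability (R+1)R^{−3} ≤ 1/(4R). The acceptance probability is therefore at least 1/2 + 1/(4R).

After fixing its coins, the distinguisher is a circuit of size poly(R,n). Its size and its inverse advantage are polynomial in λ in parts 1 and 2, and quasi-polynomial in part 3. This contradicts the assumption. ∎

HOW FAR FROM UNIFORM? The [KM] algorithm works in polynomial time whenever D(x) ≤ poly(n)·2^{−n} for all x, since we can simply ask it for a smaller error. Under a stronger assumption, this polynomial factor cannot be replaced by an arbitrary quasi-polynomial one.

**Corollary 5.2** *Suppose there is a δ > 0 such that, at every constant rate, LPN is hard with S(λ) = 2^{λ^δ}. Then part 1 of Theorem 5.1 holds even for targets which depend on polylog(n) variables, and distributions with D(x) ≤ 2^{polylog(n)}·2^{−n} for all x.*

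**Proof:** Repeat the proof with λ = ⌈(log n)^c⌉, keeping t, k and η as in part 1. For a large enough constant c, both LPN and the signatures withstand circuits of size 2^{log²n} with advantage 2^{−log²n}. The target in Theorem 4.2 depends on only m + m² = polylog(n) variables. The remaining variables are independent uniform padding. ∎

## 6 Mutually Independent Distributions

Let q be a distribution under which the input bits are independent and nonconstant. The q-norm L_q(f) of [Be] is the sum of the absolute values of the coefficients of f in the orthonormal basis formed by products of the standardized bits. We show that under q either norm is enough for learning.

THE RESULT. The algorithm replaces the search for large coefficients by low rank approximation across each prefix of the variables. This is the tensor train method of [Os], carried out by sampling. Related prefix methods for learning appear in [GKM] and [GLS].

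**Theorem 6.1** *Let q be an unknown mutually independent distribution. Boolean functions with min(L(f), L_q(f)) ≤ B can be learned under q, from examples and membership queries, to error ε with confidence 1 − δ, in time polynomial in n, B, 1/ε and log(1/δ).*

**Proof:** All expectations and inner products are under q. Put θ = ε²/(256n⁴B²) and N = ⌈40n/θ²⌉.

*One cut.* Fix 1 ≤ k < n. Write inputs as xy with x ∈ {0,1}^k, and let f_y(x) = f(xy).

Each basis function, in either basis, is a unit vector in x times a unit vector in y. So the singular values σ_i of the kernel f(xy) sum to at most B. The operator H = E_y[f_y ⊗ f_y] has eigenvalues σ_i².

Draw suffixes y₁,…,y_N, and let H′ be the corresponding empirical average of f_y ⊗ f_y. The expected squared Hilbert–Schmidt norm of H′ − H is at most 1/N. So with probability at least 9/10 we have ‖H′ − H‖ ≤ θ/2 at every cut. Assume this from now on.

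Define column vectors and a matrix by

v_k(x) = N^{−1/2}(f(xy_j))_{j≤N}, G_k = E[v_k v_kᵀ], u_k = (G_k + θI)^{−1/2} v_k.

Then E[u_k u_kᵀ] ⪯ I. The operator P_k with kernel u_k(x)ᵀu_k(x′) equals H′(H′ + θI)^{−1}, so 0 ⪯ P_k ⪯ I. Let it act on the first k variables of a function. Since H′ + θI ⪰ H + (θ/2)I,

‖f − P_k f‖² ≤ tr((I − P_k)H) ≤ θ Σ_i σ_i²/(σ_i² + θ/2) ≤ B√θ.

*All cuts.* Let g = P₁⋯P_{n−1}f. The P_k are contractions, so telescoping gives

‖f − g‖ ≤ n(B²θ)^{1/4} = √ε/4.

Put u₀ = 1 and u_n = f. For 1 ≤ k ≤ n and a bit b, let

A_k(b) = E_x[u_k(xb) u_{k−1}(x)ᵀ],

where x ranges over k − 1 bits. Then u₁(b) = A₁(b), and (P_{k−1}u_k)(xb) = A_k(b)u_{k−1}(x) for k ≥ 2. Hence

g(x) = A_n(x_n)⋯A₁(x₁).

For any row vector w, the bounds E[u_j u_jᵀ] ⪯ I give

E_b‖wA_k(b)‖² ≤ E[(wu_k)²] ≤ ‖w‖².

Now replace each A_k(b) by an estimate within ξ = √ε/(8n) in operator norm, and call the resulting product g′. Replacing one factor at a time, and using the independence of the bits, we obtain

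‖g − g′‖ ≤ (1+ξ)ⁿ − 1 ≤ √ε/4.

So ‖f − g′‖² ≤ ε/4, and thresholding g′ at 1/2 gives error at most ε.

*Estimation.* Put v₀ = 1 and v_n = f. The matrix A_k(b) is obtained from E_x[v_k(xb)v_{k−1}(x)ᵀ] by multiplying by at most two of the matrices (G_j + θI)^{−1/2}.

Each entry of this expectation, and of each G_j, is the mean of a bounded quantity which can be sampled with at most two queries. On positive semidefinite matrices, the map G ↦ (G + θI)^{−1/2} has norm at most θ^{−1/2} and Lipschitz constant at most θ^{−3/2}. So polynomially many samples give all the estimates with probability at least 9/10.

Finally, run the procedure O(log(1/δ)) times with ε/2 in place of ε, and choose among the hypotheses using fresh examples. ∎

L_q VERSUS L. Neither condition in the theorem implies the other. Let each bit be 1 with probability 1/4. The parity χ of all n bits has L(χ) = 1 and L_q(χ) = ((1+√3)/2)ⁿ.

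In the other direction, L_q(x_i) = (1+√3)/4 < 2^{−1/2}; compare the formula for conjunctions in [HK]. For even m let f(x,y) = x₁⋯x_m·IP(y), where IP is the boolean inner product function on m bits. Both norms multiply over disjoint sets of variables, and L_q(IP) ≤ 2^{m/2} by Cauchy–Schwarz. So L_q(f) ≤ 1, while L(f) ≥ (2^{m/2} − 1)/2 by [Be, Theorem 6.3]. This supplies the example requested at the end of [Be].

PROBLEM. Can parity decision trees be learned distribution free, with membership queries, in polynomial time?

A lower bound for them would need a different test. A parity tree with s leaves which accepts all pairs (x,xxᵀ) has a leaf containing a 1/s fraction of them. That leaf is an affine subspace, so it contains the sum of three random such pairs with probability at least s^{−3}. The sum of three distinct such pairs has nonzero defect. Thus in high dimension, a test built from parity trees cannot have error superpolynomially small in their size, and Theorem 3.1 has no analogue for them.
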